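# Lempel–Ziv Parsing with Length-Dependent Windows: Exact Universality for Nondecreasing Schedules and the Sharp Gain on Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In LZ77 with match-length-dependent windows, a match of length $\ell$ reaches back at most $W(\ell)\le W$ symbols and pays $\log W(\ell)$ bits for its distance. Wu compared greedy parsing with a single-window parse and deduced universality when all lengths beyond a threshold $o(\log W)$ have the full window. We prove a transfer bound that involves no threshold. Consider a $q$-letter alphabet and a prefix token code with logarithmic length costs. For nondecreasing schedules, exact greedy parsing is universal for stationary ergodic sources if and only if $\sum_\ell \ell\,W(\ell)q^{-\ell}\to\infty$. The condition is necessary for every schedule and every parser. With arbitrary short windows, the threshold can be raised to $\log_q(W/\log W)-\omega(1)$, whose leading term is optimal. Under polynomial substring complexity of degree greater than one, the optimal finite-input rates survive up to a threshold polynomial in $W$, whose order we determine. Finally, fix an iid source with full support and entropy $h$, and a length code costing $(c+o(1))\log\ell$ bits. Under minimum-cost parsing, the best schedule for that source saves $(\kappa+o(1))h(\log\log W)/\log W$ bits per symbol over a single window, where $\kappa=1$ for uniform sources and $\kappa=1/2$ otherwise.

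**Index Terms.** Data compression, LZ77, sliding window, universal source coding, empirical entropy, redundancy.

## I. Introduction

An LZ77 coder [3] describes a repetition by a length and a distance. If the length is sent first, the range of the distance can depend on it. A *schedule* assigns a window $W(\ell)\le W=2^B$ to each length $\ell$. Wu [1] calls the resulting family WLZ and has built two codecs on it [2].

In WLZ, a suffix of an admissible match may be too short for its distance. The main theorem of [1] bounds this loss by $t_B-1$ literals per phrase of a single-window reference parse, where the *threshold* $t_B$ is the length from which the full window applies. On a source of positive entropy, phrases have length of order $B$. Accordingly, [1] proves universality for $t_B=o(B)$, and it preserves the convergence rates of LZ77 for $t_B=O(B)$. It also exhibits a schedule that saves a rate $\Omega(W^{-\beta}\log W)$, $\beta>2$, on some iid sources. It asks for matching bounds on the saving when the source and the length code are fixed, and whether windows can affect the leading redundancy term.

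This paper replaces both threshold conditions by sharp ones and determines the best possible saving. The contributions are as follows. All of them concern prefix token codes with fixed literal cost and logarithmic length costs.

1. *A transfer theorem without a threshold* (Theorem 5). For every schedule and parser, the code length is at most the $k$th-order empirical entropy of the input, plus a term controlled by the phrase count, plus a charge for certain "loose" phrases. That charge is negligible for exact greedy parsing under any nondecreasing schedule. A second inequality strengthens the exact-greedy bound of [1] directly.

2. *The threshold for optimal rates* (Corollary 6). Suppose the input has $O(m^s)$ distinct substrings of each length $m$. The rates of [1] hold for $t_B=O(W^{(s-1)/s^2}B^{1/s})$ when $s>1$, and for $t_B=O(B^2)$ when $s=1$. For $s>1$ and arbitrary short windows, this order cannot be increased.

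3. *An exact criterion for universality* (Theorem 7 and Corollary 8). On a $q$-letter alphabet, exact greedy parsing with nondecreasing schedules is universal if and only if
$$
\mu_B:=\sum_\ell \ell\,W_B(\ell)\,q^{-\ell}\longrightarrow\infty .\tag{1}
$$
Without (1), no schedule is universal under any parser. For arbitrary short windows, $t_B\le\log_q(W/B)-\omega(1)$ suffices. This contains the universality theorem of [1].

4. *The sharp gain* (Theorem 9). Fix an iid source with full support and a length code costing $(c+o(1))\log\ell$ bits. With at most $B^\theta$ distinct windows, the least redundancy over schedules and parsers is
$$
\bigl(c-\min\{\theta,\kappa\}+o(1)\bigr)\,h\,\frac{\log B}{B},
$$
where $\kappa=1$ for uniform sources and $\kappa=1/2$ otherwise. The attaining schedule depends on the source.

For code design, the last result shows that windows do reach the leading term once their number grows as a power of $B$. With Elias delta lengths ($c=1$), they remove that term on uniform data and halve it on nonuniform data.

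*Related work.* Wyner and Ziv [4] proved the universality of a single sliding window. Our entropy bound uses the idea behind Ziv's inequality and its empirical versions [5]–[7]. The closest form is that of Kosolobov et al. [8], where each distance is the nearest possible and has a variable-length code. In WLZ a match pays for its whole window, and we recover that cost from the failure of the match to extend. Counting the substrings that surround a phrase goes back to Raskhodnikova et al. [9]; see also [10]. Condition (1) resembles the series tests of quantitative recurrence [16] and of covering by random intervals [17]. Here, however, only matches at greedy starts count.

For a single window, redundancy of order $(\log B)/B$ is classical [11]–[13]. Wu [1] proved the lower bound $ch(\log B)/B-O(1/B)$ for greedy WLZ on uniform data with a fixed threshold. Theorem 9 extends its leading term to all parsers, to nonuniform sources, and to $B^{o(1)}$ windows. Variants that change the token code attain $O(1/B)$ [14], [15]. Theorem 9 keeps that code fixed in order to isolate the effect of the windows.

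*Organization.* Section II gives the model and Section III four basic lemmas. Section IV proves the transfer theorem and its consequences, and Section V determines the gain. The appendices prove two estimates for the uniform source.

## II. Parsing Model and Notation

This section recalls the fixed-cost model of [1]. Logarithms without a subscript are binary.

*Matches and windows.* The alphabet has $q\ge2$ letters. The *supported* lengths run from a fixed minimum $m_0$ to a cap $L_{\max}\ge W$, possibly infinite. The sum in (1) is over these lengths. Each has a window $W(\ell)=2^{w(\ell)}$ with $w(\ell)\in\{0,\dots,B\}$. We write $W_B(\ell)$ when $B$ varies. A match $(\ell,d)$ at position $i$ of $x_1^n$ is *admissible* if $\ell$ is supported and
$$
1\le d\le\min\{W(\ell),i-1\},\qquad x_i^{i+\ell-1}=x_{i-d}^{i-d+\ell-1}.
$$
Overlap is allowed. A schedule *has threshold* $t$, where $m_0\le t\le W$, if $W(\ell)=W$ for all supported $\ell\ge t$. No threshold is assumed unless one is mentioned.

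*Costs.* A literal token costs $b$ bits and a match token $a(\ell)+w(\ell)$ bits, where
$$
0\le a(\ell)\le a_0+a_1\log(\ell+1),\qquad q2^{-b}+\sum_\ell2^{-a(\ell)}\le1 .\tag{2}
$$
The second condition is Kraft's inequality for the token code. The constants $m_0,b,a_0,a_1$ are nonnegative and independent of $B$. We write $C$ for the total token cost. Headers of $o(n)$ bits for fixed $B$ do not change any limiting rate and are omitted.

*Parsers.* A parser divides the input into *phrases*, each a literal or an admissible match. The *exact greedy* parser takes a longest admissible match, and a literal when no match exists. Under *literal fallback*, a match phrase is written as literals when that is cheaper, with its boundaries unchanged. Greedy parsing always includes this rule. We denote the number of phrases by $P$ and the number of emitted tokens by $T$.

*Complexity and entropy.* Let $D_m$ be the number of distinct length-$m$ substrings of $x_1^n$. The empirical entropy $H_k$ is defined by
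$$
nH_k(x_1^n):=\min_Q\sum_{i=k+1}^n-\log Q(x_i\mid x_{i-k}^{i-1}),
$$
with the minimum taken over Markov kernels of order $k$. For a random input, $I_n$ is the self-information of $X_1^n$. If the source is stationary and ergodic with entropy rate $h$, the Shannon–McMillan–Breiman theorem gives $I_n/n\to h$ almost surely. A family indexed by $B$ is *universal* if
$$
\lim_{B\to\infty}\limsup_{n\to\infty}C/n=h\quad\text{almost surely}
$$
for every such source on the alphabet.

## III. Basic Bounds: Counting, Reweighting, and Word Search

This section contains one counting bound for greedy parses, two lower bounds valid for all parses, and an occurrence estimate.

### A. Counting short phrases

The first inequality below is the spacing bound of [1]. The second controls symbols instead of phrases.

**Lemma 1 (Short phrases).** *Fix any schedule and a supported length $m$. In the exact greedy parse, the number $S_m$ of phrases shorter than $m$ and their total length $V_m$ satisfy*
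$$
S_m\le D_m\lceil n/W(m)\rceil+m,\qquad V_m\le D_{2m-1}\lceil n/W(m)\rceil+2m .
$$
*Moreover, each length-$m$ word occurs at no more than $\lceil n/W(m)\rceil$ starts of such phrases.*

*Proof.* If such a phrase starts at $i\le n-m+1$, then $x_i^{i+m-1}$ has no earlier copy within distance $W(m)$. Starts carrying the same word are thus more than $W(m)$ apart. This gives the last claim and the bound on $S_m$.

Now let $j\in[m,n-m+1]$ lie in such a phrase, with start $i$. The word $x_{j-m+1}^{j+m-1}$ contains $x_i^{i+m-1}$, so it too has no earlier copy within distance $W(m)$. Each word of length $2m-1$ therefore accounts for at most $\lceil n/W(m)\rceil$ positions $j$. ∎

### B. Reweighting the tokens

A *weighting* assigns to each decoded prefix nonnegative weights, of total at most one, on the tokens that may follow. Let $\omega(x_1^n)$ be the sum, over all token sequences that decode to $x_1^n$, of the product of their weights. The next lemma is a form of Barron's inequality [18].

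**Lemma 2.** *For every source and weighting, almost surely $-\log\omega(X_1^n)\ge I_n-2\log n$ for all large $n$.*

*Proof.* The token sequences that produce exactly $n$ symbols form a prefix-free set, so $\sum_x\omega(x)\le1$. Markov's inequality gives $\Pr\{\omega(X_1^n)>n^22^{-I_n}\}\le n^{-2}$. Apply the Borel–Cantelli lemma. ∎

**Lemma 3 (A constant loss per token).** *There is $\gamma>0$, depending only on $m_0,b,a_0,a_1$, with the following property. For every source and schedule, almost surely for all large $n$, every token sequence for $X_1^n$ satisfies*
$$
C\ge I_n+\gamma T-2\log n .
$$

*Proof.* Put $E:=C-I_n+2\log n$, and let $M_0$ count the match tokens of length $m_0$.

First weight each token by $2^{-\text{cost}}$, which (2) permits. Any subset of the $M_0$ tokens can be replaced by literals, at an extra cost of at most $bm_0$ each. Hence $\omega\ge2^{-C}(1+2^{-bm_0})^{M_0}$. Lemma 2 gives $E\ge\gamma_1M_0$, with $\gamma_1:=\log(1+2^{-bm_0})$.

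Next let $\xi:=2^{-a_0-a_1\log(m_0+1)}$, so that $\xi\le y:=2^{-a(m_0)}$. Halve the weights of the length-$m_0$ matches and multiply all other weights by $1+\xi/2$. The total is at most $y/2+(1+\xi/2)(1-y)\le1$. Lemma 2 now gives $E\ge\gamma_2(T-M_0)-M_0$, with $\gamma_2:=\log(1+\xi/2)$.

Together these yield $\gamma_2T\le[1+(1+\gamma_2)/\gamma_1]E$. ∎

### C. Finding a word

The following extends the second-moment estimate of [1] to nonuniform sources and to small hitting probabilities.

**Lemma 4.** *Let $p$ be an iid law with largest letter probability $p_{\max}<1$, and put $\rho:=(1+p_{\max})/(1-p_{\max})$. A block of $V\ge2|u|$ source symbols avoids the word $u$ with probability at most $\exp\{-Vp(u)/(4\rho)\}$.*

*Proof.* Let $\ell=|u|$, and let $Y$ count the occurrences of $u$ at the first $\ell$ positions of a block of length $2\ell$. Two occurrences at shift $d<\ell$ have joint probability at most $p(u)p_{\max}^d$. Thus $\mathbb EY=\ell p(u)$ and $\mathbb EY^2\le\rho\,\mathbb EY$. By Cauchy–Schwarz, $\Pr\{Y>0\}\ge\ell p(u)/\rho$. The $V$ symbols contain at least $V/(4\ell)$ disjoint blocks of length $2\ell$, and these are independent. ∎

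## IV. What Is Preserved: Sharp Conditions for Rates and Universality

Subsection A proves the transfer theorem. Subsection B applies it under complexity constraints, and Subsection C derives the criterion for universality.

### A. The transfer theorem

Call a match phrase of length $\ell$ at position $i$ *tight* if $i+\ell\le n$ and its extension $x_i^{i+\ell}$ has no earlier copy within distance $W(\ell)$. Call it *loose* otherwise. In an exact greedy parse, a phrase can be loose only if it is the last phrase, or $\ell=L_{\max}$, or $W(\ell+1)<W(\ell)$.

As in [1], let $Z$ be the total phrase count when consecutive blocks of $W$ symbols are parsed separately by ordinary greedy LZ77. Put $K_W:=\max\{b,B+a_0+a_1\log(W+1)\}$.

**Theorem 5 (Transfer).** *Let $n\ge W$.*

*(a) For every schedule, every parser with literal fallback, and every $k\ge0$,*
$$
C\le nH_k(x_1^n)+P\Bigl[\Lambda_k+(a_1+3)\log\Bigl(1+\frac nP\Bigr)\Bigr]+\sum_{j\ \mathrm{loose}}\min\{B,b\ell_j\},\tag{3}
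$$
*where $\ell_j$ is the length of phrase $j$ and $\Lambda_k:=\max\{b,a_0\}+1+(k+1)\log q$. For exact greedy parsing with a nondecreasing schedule, the last sum is at most $B(1+n/W)$.*

*(b) For exact greedy parsing with threshold $t$ and arbitrary shorter windows,*
$$
C\le\frac{K_W}{W}n+K_WZ+b\min\bigl\{(t-1)Z,\ D_{2t-1}\lceil n/W\rceil+2t\bigr\}.\tag{4}
$$

The first entry of the minimum in (4) gives the bound of [1]. Part (a) uses no suffix property. A wide window makes a phrase expensive, but it also keeps equal tight phrases far apart, and the two effects cancel.

*Proof.* (a) A literal phrase costs $b$. A tight phrase costs at most $a(\ell)+w(\ell)$, and a loose one at most $a(\ell)+\min\{B,b\ell\}$. By concavity,
$$
\sum_j\log(1+\ell_j)\le P\log(1+n/P).\tag{5}
$$
The literals and the terms $a(\ell_j)$ therefore total at most $P[\max\{b,a_0\}+a_1\log(1+n/P)]$. It remains to bound the widths of the tight phrases.

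Let $Q$ attain $H_k$. For a word $u$, define $\widetilde Q(u)$ by giving each of its first $k$ letters probability $1/q$ and generating the rest from $Q$. This is a probability law on the words of each length. The phrases $u_j$ are disjoint substrings, so
$$
\sum_{j\ \mathrm{tight}}-\log\widetilde Q(u_j)\le nH_k+Pk\log q .\tag{6}
$$

Two tight phrases of length $\ell$ with the same extension start more than $W(\ell)$ apart. A word of length $\ell$ has $q$ extensions, so it occurs as a tight phrase at most $q\lceil n/W(\ell)\rceil\le2qn/W(\ell)$ times. Consequently
$$
\sum_{j\ \mathrm{tight}}\frac{W(\ell_j)\widetilde Q(u_j)}{\ell_j(\ell_j+1)}\le2qn\sum_{\ell\ge1}\frac1{\ell(\ell+1)}=2qn .
$$
If there are $N\ge1$ tight phrases, Jensen's inequality gives
$$
\sum_{j\ \mathrm{tight}}w(\ell_j)\le\sum_{j\ \mathrm{tight}}\bigl[-\log\widetilde Q(u_j)+2\log(1+\ell_j)\bigr]+N\log\frac{2qn}N .
$$
The last term increases with $N\le n$, because $2q>e$. We may thus replace $N$ by $P$, and (5) and (6) prove (3).

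For greedy parsing with a nondecreasing schedule, only the last phrase and the at most $n/W$ phrases of length $L_{\max}$ can be loose.

(b) We use the charging argument of [1]. Consider a greedy start inside a reference copy with at least $t$ symbols of that copy remaining. The remainder is an admissible match, so no later start lies in the copy.

Hence a greedy phrase that is not the last to start in its reference phrase lies within the final $t-1$ symbols of a reference copy. In particular, it is shorter than $t$. These phrases have total length at most $\min\{(t-1)Z,V_t\}$ and cost at most $b$ per symbol.

There are at most $Z$ other phrases, and one of length $\ell$ costs at most $K_W\max\{1,\ell/W\}$. Lemma 1 completes the proof. ∎

### B. Rates under substring complexity

Put $z_s:=W^{1-1/s}$ for $s>1$, and $z_1:=B$. A word of length at most $W$ with $D_m\le Am^s$ for all $m$ has $O(z_s)$ LZ77 phrases [1, Sec. V], a consequence of [9], [10]. For $A\ge2$, the minimax prefix-code length over binary words of length $W$ with this property is $\Theta(Bz_s)$ [1, Sec. V].

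**Corollary 6 (The threshold for optimal rates).** *Fix $A\ge2$ and $s\ge1$, and use exact greedy parsing with threshold $t$.*

*(a) If $n\ge W$ and $D_m\le Am^s$ for all $m$, then $C/n=O((Bz_s+t^s)/W)$. The rate $O(Bz_s/W)$ is therefore retained whenever $t^s=O(Bz_s)$.*

*(b) Let $s>1$, $n=W$, and $W(\ell)=1$ for $\ell<t$. Some binary input with $D_m\le2m^s$ for all $m$ has $C=\Omega(\min\{t^s,n\})$. For this schedule, the minimax order thus requires $t^s=O(Bz_s)$.*

*Proof.* Part (a) follows from (4), with $K_W=O(B)$, $Z=O(z_sn/W)$, and $D_{2t-1}=O(t^s)$.

For (b), let $r:=\lceil s\rceil$. Let $d$ be the largest integer such that $d^s\le n$ and $t':=4(r+2)d\le t$. Then $d^s=\Theta(\min\{t^s,n\})$ unless $d$ is bounded, in which case the claim is trivial.

Put $g:=\lfloor d^{s-1}/4\rfloor$. From a de Bruijn sequence of order $r$, choose $e_1,\dots,e_g\in\{d,\dots,2d-1\}$ so that no tuple of $r$ consecutive entries repeats. Let
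$$
y:=(01)^{e_1}1\,(01)^{e_2}1\cdots(01)^{e_g}1 .
$$
Then $2dg\le|y|\le d^s$. Extend $y$ to length $n$ by $0101\cdots$.

A substring of length $m\le2d$ contains at most one marker $11$ and alternates elsewhere, so $D_m\le m+1$. For $m>2d$ we have $D_m\le|y|+2\le2m^s$.

A length-$t'$ substring of $y$ contains $r+1$ consecutive markers. It determines $r$ consecutive entries $e_j$ and so occurs only once in $y$. No position $i\le|y|-t'$ therefore starts a match of length at least $t$. Shorter matches have distance one and cannot contain a zero, since $00$ never occurs. Every zero among the first $|y|-t'$ symbols is thus a literal, and there are $\Omega(d^s)$ of them. ∎

### C. Universality

**Theorem 7 (Exact criterion).** *Assume (2), and define $\mu_B$ by (1).*

*(a) For each $K$ there is $\delta>0$, independent of $B$, with the following property. If any schedule has $\mu_B\le K$, then on the uniform iid source every parser satisfies $\liminf_nC/n\ge\log q+\delta$ almost surely.*

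*(b) If the schedules are nondecreasing and $\mu_B\to\infty$, then exact greedy parsing is universal.*

*In particular, exact greedy parsing with nondecreasing schedules is universal if and only if $\mu_B\to\infty$.*

For example, round $\min\{W,q^\ell/\ell^2\}$ up to a power of two that is at least one. The resulting schedule has $\mu_B\to\infty$, and it is nondecreasing for $\ell\ge3$. It is therefore universal when $m_0\ge3$. With $\ell^{2+\epsilon}$ in place of $\ell^2$, no parser is universal.

*Proof.* (a) By Lemma 11 in Appendix B, there is $m=m(K,q)$ such that a fraction at least $4^{-K}/2$ of the positions lie in no admissible match of length $m$ or more. Every token sequence then has $\liminf_nT/n\ge4^{-K}/(2m)$. Apply Lemma 3.

(b) Fix a stationary ergodic source. Lemma 3 gives $\liminf_nC/n\ge h$. By the ergodic theorem, $\limsup_nH_k(X_1^n)$ is at most the $k$th-order conditional entropy, which tends to $h$ as $k\to\infty$. Let $\pi_B$ be the essential supremum of $\limsup_nP/n$. By (3), it suffices to prove that $\pi_B\to0$.

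Every subsequence of $B$ has a further subsequence that falls under one of the following cases.

*Case 1: $W_B(m')\to\infty$ for some fixed $m'$.* Then $W_B(m)\to\infty$ for every $m\ge m'$. Lemma 1 gives $\pi_B\le1/m+q^m/W_B(m)$. Let $B\to\infty$ and then $m\to\infty$.

*Case 2: $W_B(m)$ is bounded for each fixed $m$, and $h<\log q$.* Choose $\epsilon>0$ with $h+2\epsilon<\log q$. Every tail $\sum_{\ell\ge m}\ell W_B(\ell)q^{-\ell}$ tends to infinity with $B$, whereas $\sum_\ell\ell2^{(h+2\epsilon)\ell}q^{-\ell}$ converges. Hence there are supported lengths $\ell_B\to\infty$ with $W_B(\ell_B)\ge2^{(h+2\epsilon)\ell_B}$.

Some set $\mathcal T_B$ of at most $2^{(h+\epsilon)\ell_B}$ words of length $\ell_B$ has probability tending to one. Count the starts of phrases shorter than $\ell_B$ by Lemma 1 when their word lies in $\mathcal T_B$, and by the ergodic theorem otherwise. This gives
$$
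\pi_B\le1/\ell_B+2^{-\epsilon\ell_B}+\Pr\{X_1^{\ell_B}\notin\mathcal T_B\}\longrightarrow0 .
$$

*Case 3: $W_B(m)$ is bounded for each fixed $m$, and $h=\log q$.* The source is then uniform iid, and Lemma 10 in Appendix A gives $\pi_B\to0$. ∎

**Corollary 8 (Thresholds).** *Suppose the schedules have thresholds $t_B$.*

*(a) If they are nondecreasing and $\log_q(WB)-t_B\to\infty$, exact greedy parsing is universal. If $W_B(\ell)=1$ for $\ell<t_B$, this condition is necessary for the universality of any parser.*

*(b) If $\log_q(W/B)-t_B\to\infty$, exact greedy parsing is universal whatever the shorter windows are. Indeed, for every individual sequence and every $k$,*
$$
\limsup_{B\to\infty}\limsup_{n\to\infty}C/n\le\limsup_{n\to\infty}H_k(x_1^n).
$$

*Proof.* (a) We have $\mu_B\ge t_BWq^{-t_B}$. When the shorter windows equal one, we also have $\mu_B=O(1+t_BWq^{-t_B})$. The sequence $tq^{-t}$ is nonincreasing. For $t=\log_q(WB)-y$ with $y$ bounded, $tWq^{-t}\sim q^y/\log q$. Hence $t_BWq^{-t_B}\to\infty$ exactly under the stated condition, and Theorem 7 applies.

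(b) A larger threshold is still a threshold, so we may assume $t_B\to\infty$. By Lemma 1, phrases shorter than $t_B$ have upper density at most $q^{t_B}/W=o(1/B)$. Thus $\limsup_nP/n\to0$. At most $1+n/W$ other phrases are loose. The last sum in (3) therefore contributes a rate $o(1)$, which proves the display. The matching lower bound for stationary ergodic sources is Lemma 3. ∎

## V. What the Windows Gain on Memoryless Sources

This section determines the leading redundancy term of the best schedule. Subsection A constructs the schedule, and Subsection B proves that no schedule or parser does better.

Fix an iid law $p$ with full support and entropy $h$. Fix a token code, independent of $B$, that satisfies (2) and
$$
a(\ell)=(c+o(1))\log\ell\qquad(\ell\to\infty).
$$
Kraft's inequality forces $c\ge1$. Let $\kappa:=1$ if $p$ is uniform and $\kappa:=1/2$ otherwise.

**Theorem 9 (Sharp gain).** *Fix $\theta\ge0$ and put $\vartheta:=\min\{\theta,\kappa\}$. The following hold as $B\to\infty$.*

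*(a) There is a nondecreasing schedule, depending on the source, with at most $B^\theta$ distinct windows, under which minimum-cost parsing satisfies*
$$
\limsup_{n\to\infty}\frac Cn\le h+(c-\vartheta+o(1))\,h\frac{\log B}B\quad\text{almost surely}.
$$
*For $\theta=0$ this schedule is the single window $W$. If $p$ is uniform, exact greedy parsing satisfies the same bound.*

*(b) For every schedule with at most $B^\theta$ distinct windows and every parser,*
$$
\liminf_{n\to\infty}\frac Cn\ge h+(c-\vartheta-o(1))\,h\frac{\log B}B\quad\text{almost surely}.
$$
*The term $o(1)$ does not depend on the schedule or the parser.*

No schedule has more than $B+1$ distinct windows. Comparing $\theta=0$ with $\theta>1$ thus shows that, under minimum-cost parsing, the largest saving over the single window is
$$
(\kappa+o(1))\,h\,\frac{\log\log W}{\log W}.
$$

In the proofs, $L:=B/h$ and $I(u):=-\log p(u)$. Every letter has self-information between $\alpha:=-\log p_{\max}>0$ and $\beta:=-\log p_{\min}$.

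### A. A staircase schedule

Each of $J$ windows offers an independent chance of a match. Every window can then be smaller by a factor of nearly $J$, which saves nearly $\log J$ bits per phrase. The steps must be wider than the fluctuation of the self-information, and this limits their number.

*Proof of Theorem 9(a).* Put $F:=0$ if $p$ is uniform and $F:=\sqrt B\log B$ otherwise. Define
$$
J:=\lceil B^\vartheta/\log^2B\rceil,\qquad g:=\log J-2\log\log B,\qquad \sigma:=\lceil(2F+2)/h\rceil+1 .
$$
For $1\le k\le J$, let
$$
\ell_k:=\lceil(B+g-F)/h\rceil-(J-k)\sigma,\qquad w_k:=B-\lceil h\sigma(J-k)\rceil .
$$
Set $w(\ell)=w_k$ for $\ell_k\le\ell<\ell_k+\sigma$. Use $w_1$ for all smaller lengths and $w_J=B$ for all larger ones.

For large $B$ we have $J\le B^\theta$. Also $g=(\vartheta+o(1))\log B$ and $J\sigma=o(B)$. All lengths on the steps are therefore $(1+o(1))L$, and $w_k=(1-o(1))B$. The $w_k$ are strictly increasing, and
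$$
0\le h\ell_k+F-g-w_k\le h+1 .\tag{7}
$$

Call a position $i>W$ *good* if it starts an admissible match $u$ with
$$
\ell_1\le|u|<\ell_J+\sigma,\qquad w(|u|)\le I(u)-g .
$$
We claim that a position fails to be good with probability $\exp\{-\Omega(\log^2B)\}$.

By Hoeffding's inequality, outside an event of this probability,
$$
|I(X_i^{i+\ell-1})-h\ell|\le F\quad\text{for all }\ell\le2L .
$$
For uniform $p$ this always holds. Condition on such a future. Let $u_k$ be its shortest prefix of length at least $\ell_k$ with $I(u_k)\ge w_k+g$. By (7) and the choice of $\sigma$,
$$
|u_k|<\ell_k+\sigma,\qquad I(u_k)\le w_k+g+\beta+1 .
$$

If $u_k$ occurs wholly within the positions $[i-2^{w_k},\,i-2^{w_k-1})$, then $i$ is good. These $J$ intervals are disjoint and precede $i$. By Lemma 4, all $J$ searches fail with probability at most
$$
\exp\{-J2^{-g-\beta-4}/\rho\}=\exp\{-\Omega(\log^2B)\}.
$$
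This proves the claim.

Now parse by taking such a match at each good start, and a literal at every other start. Use literals also in the first $W$ and the last $2L$ positions. By the ergodic theorem, the literals contribute a rate $o(1/B)$. There are at most $n/\ell_1$ matches, and a match $u$ costs at most $I(u)+(c-\vartheta+o(1))\log B$. The terms $I(u)$ sum to at most $I_n$. This proves the bound for minimum-cost parsing.

If $p$ is uniform, (7) gives $w(\ell)\le h\ell-g$ for every $\ell\ge\ell_1$. A greedy phrase with $\ell_1\le\ell\le2L$ thus costs at most $h\ell+(c-\vartheta+o(1))\log B$. A longer one costs at most $B+a(\ell)\le h\ell$. A shorter one costs $O(B)$ and, away from the two ends of the input, starts at a position that is not good. The same rate follows. ∎

### B. The converse

We give the tokens new weights that depend on the source and the history, and apply Lemma 2.

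*Proof of Theorem 9(b).* If $c=\vartheta$, the claim follows from Lemma 3. Otherwise fix $\epsilon\in(0,1)$ so small that
$$
g:=(c-\vartheta-(c+2)\epsilon)\log B>0 .
$$
Put $G:=5\log B$ and $\eta:=1/\log B$. All estimates below hold for large $B$, uniformly over schedules. We may assume that each match uses the nearest distance that produces its word, since this does not change the cost.

Call a match token *middle* if $B^{1-\epsilon}\le\ell\le(1+\epsilon)L$. Given the history before position $i$, each middle token $(\ell,d)$ expands to a word $u$. Call the token

- *common* if $I(u)<w(\ell)-G$,
- *critical* if $|I(u)-w(\ell)|\le G$,
- *rare* if $I(u)>w(\ell)+G$.

Define the *critical mass*
$$
N_i:=\sum_{(\ell,d)\ \mathrm{critical}}\frac1{W(\ell)} .
$$
It depends only on the history. Call $i$ *normal* if $N_i\le B^{\vartheta+\epsilon}$.

*Step 1: a position $i>W$ is normal with probability $1-O(B^{-3})$.* For fixed $d$, the value $I(u)$ grows by at least $\alpha$ with each added symbol. Among the lengths that share one window, at most $2G/\alpha+1$ are therefore critical for $d$. Hence $N_i$ is at most $2G/\alpha+1$ times the number of distinct windows. This settles the cases $\vartheta=\theta$ and $\vartheta=1$.

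It remains to treat nonuniform $p$ with $\vartheta=1/2$. A length with a critical token has $w(\ell)\ge\alpha B^{1-\epsilon}-G$, so only lengths with $W(\ell)\ge B^{10}$ matter. By the Berry–Esseen theorem, each distance $d\ge\ell$ is critical with probability $O(G/\sqrt\ell)$.

The indicators of two such distances are independent when the distances differ by at least $\ell$. Their sum thus has variance at most $\ell W(\ell)$. By Chebyshev's inequality, it exceeds its mean by $W(\ell)/B$ with probability $O(B^{-7})$. So, with probability $1-O(B^{-6})$,
$$
N_i\le\sum_{\ell\le2L}\bigl[O(G/\sqrt\ell)+1/B+\ell B^{-10}\bigr]=O(G\sqrt B)\le B^{1/2+\epsilon}.
$$

*Step 2: exceptional matches cover few symbols.* Consider a fixed position. A match of length $\ell$ at a given distance has probability at most $2^{-\alpha\ell}$, as one sees by revealing the symbols in order. For $d\ge\ell$, conditional on the upcoming word $u$, it has probability $p(u)$. The position therefore starts an admissible rare match with probability at most
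$$
\sum_{\ell\ \mathrm{middle}}\bigl(2^{-G}+\ell2^{-\alpha\ell}\bigr)=O(B^{-4}).
$$
Call a middle token *irregular* if it is rare or starts at a position that is not normal, and *regular* otherwise. By the ergodic theorem, almost surely for large $n$, every parse has $O(nB^{-3})$ irregular tokens. They cover $O(nB^{-2})$ symbols.

Let $\ell^*$ be the least integer above $(1+\epsilon)L$. The length-$\ell^*$ word at a fixed position has a copy within distance $W$ with probability at most
$$
\Pr\{I_{\ell^*}\le(1+\epsilon/2)B\}+2^{-\epsilon B/2}+\ell^*2^{-\alpha\ell^*}=2^{-\Omega(B)} .
$$
Every symbol of a match longer than $(1+\epsilon)L$ lies in such a word. These matches thus also cover $O(nB^{-2})$ symbols.

*Step 3: reweighting.* Give each token that is not middle, literals included, the weight $(1-\eta)2^{-\text{cost}}$. Give a middle token the sum of the following three terms:

- $\eta/(6LW(\ell))$ in all cases;
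- $\eta B^{-\vartheta-\epsilon}/(3W(\ell))$ if it is critical and the position is normal;
- $\eta p(u)/(6L)$ if $d$ is the nearest distance that produces $u$.

There are at most $2L$ middle lengths, so each kind of term has total at most $\eta/3$. We have thus defined a weighting.

The *gain* of a token is its cost plus the logarithm of its weight. Middle lengths have $a(\ell)\ge(c-o(1))(1-\epsilon)\log B$. The gains are bounded as follows.

- A regular critical token gains at least $a(\ell)-(\vartheta+\epsilon)\log B-\log(3/\eta)\ge g$.
- A common token gains at least $a(\ell)+G-\log(6L/\eta)\ge g$.
- An irregular token gains at least $-\log(6L/\eta)\ge-2\log B$.
- Every other token gains $\log(1-\eta)\ge-2\eta$.

Let $M$ count the regular tokens, and put $E:=C-I_n+2\log n$. Lemma 2, Lemma 3, and Step 2 give, in turn,
$$
E\ge gM-2\eta T-O(nB^{-2}),\qquad E\ge\gamma T,\qquad n\le(1+\epsilon)LM+B^{1-\epsilon}T+O(nB^{-2}).
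$$
Eliminating $M$ and $T$, we obtain
$$
n\bigl(1-O(B^{-1})\bigr)\le E\Bigl[\frac{(1+\epsilon)(1+2\eta/\gamma)L}{g}+\frac{B^{1-\epsilon}}\gamma\Bigr].
$$
Since $\eta\to0$ and $B^{1-\epsilon}=o(L/g)$,
$$
\liminf_{n\to\infty}\frac Cn-h\ge(1-o(1))\frac{hg}{(1+\epsilon)B}.
$$
The claim follows because $\epsilon$ can be arbitrarily small. ∎

## VI. Conclusion

The universality of greedy WLZ rests on the maximality of its phrases and needs no suffix closure. For nondecreasing schedules it is equivalent to $\mu_B\to\infty$. On an iid source with a fixed logarithmic length code, the best windows save about $\log B$ bits per phrase in the uniform case, and half as much otherwise.

Several questions remain. For nonmonotone schedules, we have a necessary condition and a sufficient threshold that agree to first order, but no exact criterion. Theorem 9 shows that the two-window calibrated schedule of [1] saves only $o((\log B)/B)$ under its hypotheses, but it does not give the exact order for that particular schedule. Finally, the staircase uses the source entropy, and we have not determined what a schedule chosen without this knowledge can gain.

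## Appendix A. Phrase Density on the Uniform Source

This appendix completes Case 3 of Theorem 7. Whether a position is a greedy start depends on later symbols, so starts cannot be treated as fresh positions. We avoid this dependence by a covering argument of the kind used for the maximal ergodic inequality. We then fix the future and reveal the history from near to far.

**Lemma 10.** *Let the source be uniform iid and the schedules nondecreasing. Suppose that $\mu_B\to\infty$ and that $W_B(m)$ is bounded for each fixed $m$. Then $\pi_B\to0$.*

*Proof.* Extend the source to a two-sided sequence. Let $M(i)$ be the longest admissible length at $i$ in that sequence, or $1$ if there is none. The *path* from $i$ is given by $k_0=i$ and $k_{j+1}=k_j+M(k_j)$. Fix an integer $v\ge1$, and call $i$ *slow* if $k_j-k_0\le vj$ for all $1\le j\le W$.

*Step 1: reduction to a fixed position.* Since $\Pr\{M(i)\ge\ell\}\le Wq^{-\ell}$ for $\ell\ge2$, almost surely $\max_{1\le i\le n}M(i)=o(n)$. Apart from at most $W+o(n)$ starts near its two ends, the greedy parse of $X_1^n$ follows a path.

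Scan these starts from left to right. At a start that is not slow, some $j\le W$ consecutive steps span more than $vj$ symbols. Set those $j$ starts aside and continue after them. The groups are disjoint. They contain at most $n/v+W$ starts, where $W$ allows for a last, incomplete group. Every remaining start is slow, so the ergodic theorem gives
$$
\pi_B\le1/v+\Pr\{0\text{ is slow}\}.\tag{8}
$$

*Step 2: one test for each length.* Fix $m\ge\max\{m_0,4v\}$ and consider $m<\ell\le W$. Put
$$
g:=\lfloor\ell/(2v)\rfloor\ge\ell/(4v),\qquad\mathcal G_\ell:=\sigma(X_r:r\ge-W(\ell)).
$$
Let $k_0^\ell,k_1^\ell,\dots$ be the path from $0$ computed using only lengths below $\ell$. Because the schedule is nondecreasing, this path is $\mathcal G_{\ell-1}$-measurable. Define the *shell*
$$
\mathcal S_\ell:=[-W(\ell)+\ell,\ -W(\ell-1)-1].
$$
Let $E_\ell\in\mathcal G_\ell$ be the event that $k_g^\ell\le\ell/2$ and that none of the length-$\ell$ words starting at $k_0^\ell,\dots,k_{g-1}^\ell$ occurs wholly in $\mathcal S_\ell$.

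Suppose that $0$ is slow. Then $k_g\le\ell/2$, so the first $g$ steps are shorter than $\ell$, and $k_j^\ell=k_j$ for $j\le g$. An occurrence in the shell would give an admissible match of length $\ell$ at one of $k_0,\dots,k_{g-1}$, a contradiction. Slowness therefore implies every $E_\ell$.

Let $U_\ell\in\mathcal G_{\ell-1}$ be the event that the *core* $X_{\lceil\ell/2\rceil}^{\ell-1}$ has no period smaller than $\ell/4$. A union bound over the periods gives $\Pr(U_\ell^c)\le\ell q^{1-\ell/4}$.

*Step 3: the probability of passing a test.* Condition on $\mathcal G_{\ell-1}$, and assume that $U_\ell$ holds and $k_g^\ell\le\ell/2$. The shell is still uniform iid. Let $Y_0^{2\ell-1}$ be a block in it. For $1\le e\le\lceil\ell/4\rceil$ and $k\in\{k_0^\ell,\dots,k_{g-1}^\ell\}$, consider the event
$$
Y_{e+r}=X_r\quad(k\le r<k+\ell),\qquad Y_{e+k-1}\ne X_{k-1}.
$$
Each has conditional probability $(1-1/q)q^{-\ell}$.

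These events are pairwise disjoint. For equal $e$ and $k<k'$, they disagree about whether $Y_{e+k'-1}=X_{k'-1}$. For $e\ne e'$, together they would give the core the period $|e-e'|<\ell/4$. The block thus contains one of the $g$ words with probability at least $\ell^2q^{-\ell}/(32v)$.

Write $\phi(\ell):=\ell q^{-\ell}$ and $\Delta_\ell:=W(\ell)-W(\ell-1)$. The shell contains at least $(\Delta_\ell-3\ell)/(2\ell)$ disjoint blocks of length $2\ell$. Hence
$$
\Pr(E_\ell\cap U_\ell\mid\mathcal G_{\ell-1})\le\exp\Bigl\{-\frac{\phi(\ell)(\Delta_\ell-3\ell)}{64v}\Bigr\}.
$$
This bound is trivially true when $\Delta_\ell<3\ell$.

*Step 4: summation.* Successive conditioning gives
$$
\Pr\{0\text{ is slow}\}\le\sum_{\ell>m}\ell q^{1-\ell/4}+\exp\Bigl\{-\frac1{64v}\sum_{m<\ell\le W}\phi(\ell)(\Delta_\ell-3\ell)\Bigr\}.\tag{9}
$$
Since $\phi(\ell+1)\le\frac34\phi(\ell)$ for $\ell\ge2$, summation by parts yields
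$$
\sum_{m<\ell\le W}\phi(\ell)\Delta_\ell\ge\frac14\sum_{m<\ell\le W}\phi(\ell)W(\ell)-W(m).
$$
The terms of $\mu_B$ with $\ell\le m$ have a bounded sum by hypothesis. Those with $\ell>W$ sum to at most $W\sum_{\ell>W}\phi(\ell)=O(1)$. The right side therefore tends to infinity.

As $\sum_\ell\ell\phi(\ell)<\infty$, the exponential in (9) tends to zero. In (8) and (9), let $B\to\infty$, then $m\to\infty$, and finally $v\to\infty$. ∎

## Appendix B. Positions Outside All Long Matches

This appendix supplies the estimate used in Theorem 7(a). The recursion follows the usual pattern of Poisson approximation under local dependence.

**Lemma 11.** *For each $K$ there is $m=m(K,q)$ with the following property. For the uniform iid source and any schedule with $\mu_B\le K$, the positions that lie in no admissible match of length at least $m$ almost surely have lower density at least $4^{-K}/2$.*

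*Proof.* Work in the two-sided extension. For a distance $d$, let $\lambda(d)$ be the least supported $\ell\ge m$ with $W(\ell)\ge d$. This function is defined on an initial segment $1\le d\le d^*$, possibly empty, and it is nondecreasing even when the schedule is not.

Let $E_d$ be the event that some interval of length $\lambda(d)$ containing $0$ carries the same word as its translate by $-d$. If an admissible match with length at least $m$ and distance $d$ covers $0$, then $E_d$ occurs.

Put $p_d:=\lambda(d)q^{-\lambda(d)}\le1/2$. At most $W(\ell)$ distances have $\lambda(d)=\ell$, so
$$
\sum_dp_d\le\mu_B\le K .
$$

Condition on the symbols at positions $r\ge-d+\lambda(d)$. Each of the $\lambda(d)$ possible source intervals lies to the left of these positions. Reveal the remaining symbols from right to left. Every source symbol must then equal a symbol that is already known. The conditional probability of $E_d$ is thus at most $p_d$.

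For $d'\le d-2\lambda(d)$, the event $E_{d'}$ involves only positions above $-d'-\lambda(d')\ge-d+\lambda(d)$. It is therefore determined by this conditioning.

Let $u_d$ be the probability that none of $E_1,\dots,E_d$ occurs, with $u_d=1$ for $d\le0$. Then
$$
u_{d-1}-u_d\le p_d\,u_{d-2\lambda(d)}\le p_d\Bigl(u_{d-1}+\sum_{\substack{d'\ge1\\ 0<d-d'<2\lambda(d)}}p_{d'}\Bigr).
$$
Iterating this inequality gives
$$
u_{d^*}\ge\prod_d(1-p_d)-\sum_{d'}p_{d'}\sum_{d:\ 0<d-d'<2\lambda(d)}p_d .
$$
For fixed $d'$ and $\ell$, fewer than $2\ell$ distances in the inner sum have $\lambda(d)=\ell$. Also $1-y\ge4^{-y}$ on $[0,1/2]$. Consequently
$$
u_{d^*}\ge4^{-K}-2K\sum_{\ell\ge m}\ell^2q^{-\ell}.
$$
Choose $m$ so that the right side is at least $4^{-K}/2$, and apply the ergodic theorem. ∎
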